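# On the universality of globally uniquely solvable second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the nonnegative orthant, globally uniquely solvable (GUS) linear complementarity problems generate exactly the continuous, positively homogeneous, piecewise linear maps. We find the counterpart of this fact for second-order cones. Let $K$ be a second-order cone of dimension at least three, or any other nonpolyhedral symmetric cone. We prove that a map is the solution map of a GUS problem over a finite product of copies of $K$, composed on both sides with linear maps, if and only if it is continuous, positively homogeneous and semialgebraic. The number of copies depends on the map. The same holds for uniquely solvable absolute value equations, but it fails if only monotone matrices are allowed. We also show that the sets on which affine pencils have the P-property over such products are exactly the open semialgebraic sets. When the number of second-order cones is part of the input, recognizing the P-property or the GUS property is complete for the universal theory of the reals.

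*MSC:* 90C33, 14P10, 17C20, 68Q17

*Keywords:* Second-order cone linear complementarity problem; Globally uniquely solvable property; P-property; Absolute value equations; Semialgebraic functions

## 1. Introduction

Let $\mathcal K$ be a Cartesian product of second-order cones

$$\mathcal K^n:=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}\mid \|\bar x\|\le x_1\}.$$

For a square matrix $M$ and a vector $q$ of matching size, the second-order cone linear complementarity problem (SOCLCP) asks for a vector $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

The problem makes sense over every symmetric cone, including the nonnegative orthant and the positive semidefinite cone. The matrix $M$ has the *globally uniquely solvable (GUS) property* if (1) has exactly one solution $x_M(q)$ for every $q$. In this case, we say that $M$ *generates* the maps

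$$f(t)=C\,x_M(Bt), \tag{2}$$

where $B$ and $C$ are linear.

Over the orthant, the GUS property is well understood.

(a) It holds if and only if all principal minors of $M$ are positive [3].

(b) Recognizing it is co-NP-complete [4].

(c) The maps (2) are exactly the continuous, positively homogeneous, piecewise linear maps.

Statement (c) follows from the max-min representation of piecewise linear functions [16]. It is closely related to the Eaves–Lemke equivalence between complementarity problems and piecewise linear systems [5], and to the abs-normal form [11].

For other symmetric cones, most of the work has concerned (a). Gowda, Sznajder and Tao [10] proved that the GUS property is the conjunction of the P-property and cross commutativity. Yang and Yuan [22] gave a linear algebraic criterion for one second-order cone. Miao and Chen [15] approached the P-property through generalized Jacobians of the projection, and transferred the question to the absolute value equation $Az-|z|=b$ (SOCAVE). They also work with one cone, and suggest that products can be handled in the same way. This raises the question of what the GUS class contains once several cones are coupled.

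There are two reasons to expect a small class. First, second-order cones have limited modelling power: even the $3\times3$ semidefinite cone has no second-order cone representation [8]. Second, the GUS property is hard to preserve when auxiliary variables are introduced. Uniqueness must survive an arbitrary perturbation of every auxiliary equation.

Our main result, Theorem 3.2, shows that the class is as large as possible. *Over products of any fixed nonpolyhedral symmetric cone, the maps (2) are exactly the continuous, positively homogeneous, semialgebraic maps.* Thus the eigenvalues of a symmetric matrix, and the solution of any GUS semidefinite complementarity problem, can be read off linearly from a GUS problem over copies of $\mathcal K^3$. Monotone matrices do not suffice for this theorem (Theorem 5.2).

We also address (a) and (b). Over a product of sufficiently many nonpolyhedral cones, neither the P-property nor the GUS property amounts to the positivity of finitely many polynomials in the entries of $M$. Over products of copies of $\mathcal K^n$, $n\ge3$, both recognition problems are $\forall\mathbb R$-complete.

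Related representation theorems are known for parametric linear programs [12], general convex programs [1] and Nash equilibria [14]. Scheiderer [21] obtained second-order cone representations of compact convex sets with Nash-smooth, positively curved boundary. These results do not produce GUS problems over a fixed nonpolyhedral cone. The algebraic part of our proof is closest to the virtual roots of González-Vega, Lombardi and Mahé [9]. It borrows from the theory of real closed rings [17] the method of working in ordered residue fields and then gluing. The main new step is to carry out a sufficient set of operations, including approximate roots of every order, without losing global uniqueness.

Throughout, "homogeneous" means positively homogeneous of degree one. For nonnegative functions, $g\asymp h$ means that $\kappa^{-1}h\le g\le\kappa h$ for a constant $\kappa>0$. Section 2 collects the background. Section 3 proves the main theorem, Section 4 treats the P-property, and Section 5 applies the results to absolute value equations.

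## 2. Preliminaries

Let $\mathbb V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, associative inner product and cone of squares $K$; see [7]. The cone $\mathcal K^n$ corresponds to $\mathbb R^n$ with $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$. The product $\mathbb V^k$ is again such an algebra, with cone $K^k$.

Put $L_xy:=x\circ y$. Two elements *operator commute* if $L_xL_y=L_yL_x$ or, equivalently, if they have a common Jordan frame. Orthogonal elements of $K$ operator commute and have zero product [10, Proposition 6].

A linear transformation $M$ has the *P-property* if $x=0$ is the only element that operator commutes with $Mx$ and satisfies $x\circ Mx\in-K$. The GUS property implies the P-property [10, Theorem 14]. We call $M$ *monotone* if $\langle x,Mx\rangle\ge0$ for all $x$.

Let $z^+$ be the projection of $z$ onto $K$, and put $z^-:=z^+-z$ and $|z|:=z^++z^-$. The map $z\mapsto(z^+,z^-)$ is a bijection onto the set of orthogonal pairs in $K\times K$. Hence $M$ has the GUS property if and only if $z\mapsto Mz^+-z^-$ is bijective.

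Given $z$ and $z'$, write $(x,y)$ and $(x',y')$ for the corresponding pairs, and let $\Delta$ denote differences. Then

$$\langle\Delta x,\Delta y\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0. \tag{3}$$

Since $\Delta z=\Delta x-\Delta y$, it follows that

$$\langle\Delta z,\Delta x\rangle\ge\|\Delta x\|^2,\qquad -\langle\Delta z,\Delta y\rangle\ge\|\Delta y\|^2,\qquad \|\Delta|z|\|\le\|\Delta z\|. \tag{4}$$

**Lemma 2.1.** *A continuous, homogeneous, injective map $\mathbb R^N\to\mathbb R^N$ is a homeomorphism onto $\mathbb R^N$.*

**Proof.** The map is open by invariance of domain. Its image is a cone containing a neighborhood of the origin. □

The next lemma is a special case of the equivalence of the P- and GUS properties for monotone transformations [10].

**Lemma 2.2.** *If $M$ is monotone and $u\circ Mu\ne0$ for all $u\ne0$, then $M$ has the GUS property.*

**Proof.** Suppose that $M\Delta x=\Delta y$. Monotonicity and (3) give $\langle x,y'\rangle=\langle x',y\rangle=0$. Hence $\Delta x\circ\Delta y=0$, so $\Delta x=0$ and $\Delta y=0$. Now apply Lemma 2.1. □

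From now on, $K$ is a fixed **nonpolyhedral** symmetric cone. Then there are orthogonal primitive idempotents $p_1,p_2$ whose joint Peirce space $\mathbb V_{12}$ is nonzero. This space contains an element $e_3$ with $e_3^2=p_1+p_2$ [7, Chapter IV]. Put $e_1:=p_1+p_2$ and $e_2:=p_1-p_2$.

After rescaling the inner product, $e_1,e_2,e_3$ are orthonormal. They span a subalgebra $E$, which we identify with the algebra $\mathbb R^3$ of $\mathcal K^3$. For any $z\in\mathbb V$ we write $z_i:=\langle z,e_i\rangle$. For $K=\mathcal K^n$, one may take the first three coordinates.

Since $\mathcal K^3\subset K$, the elements $z^\pm$ of $z\in E$ may be computed in $E$. In particular, if $z=(z_1,\bar z)\in E$, $\rho:=\|\bar z\|>0$ and $|z_1|\le\rho$, then

$$z^\pm=\frac{\rho\pm z_1}{2}\Big(1,\pm\frac{\bar z}{\rho}\Big),\qquad |z|=\Big(\rho,\frac{z_1\bar z}{\rho}\Big). \tag{5}$$

We also identify $z\in E$ with the symmetric matrix $\begin{bmatrix}z_1+z_2&z_3\\ z_3&z_1-z_2\end{bmatrix}$. Then $x\circ y=\frac12(xy+yx)$, $\langle x,y\rangle=\frac12\operatorname{tr}(xy)$, and $\mathcal K^3$ becomes the positive semidefinite cone.

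A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We write $\mathcal S(X)$ for the ring of continuous semialgebraic functions on $X$. Besides the Tarski–Seidenberg theorem, we use the following results.

**Theorem 2.1** ([2, Theorem 2.7.2, Corollary 2.6.7, Proposition 2.8.13]).

(a) *Every closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_r\ge0\}$, where the $p_j$ are polynomials.*

(b) *If $Z$ is compact and semialgebraic, $f,g\in\mathcal S(Z)$, and $f$ vanishes wherever $g$ does, then $|f|^N\le\kappa|g|$ for some positive integer $N$ and some $\kappa>0$.*

(c) *Every nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.*

**Theorem 2.2** ([6, Theorem 4.3.7]). *Let $\mathbb F\supset\mathbb R$ be an ordered field. Let $\mathcal O$ be the ring of elements whose absolute value is bounded by a real number, and let $\mathfrak m$ be its ideal of infinitesimals. Suppose that:*

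(a) *the value group is divisible, that is, for all $\xi>0$ in $\mathbb F$ and all integers $N\ge1$, some quotient $\xi/\eta^N$ with $\eta\in\mathbb F\setminus\{0\}$ is a unit of $\mathcal O$;*

(b) *$\mathcal O$ is henselian, that is, if $p\in\mathcal O[Y]$, $\xi\in\mathcal O$, $p(\xi)\in\mathfrak m$ and $p'(\xi)\notin\mathfrak m$, then $p$ has a root in $\xi+\mathfrak m$.*

*Then $\mathbb F$ is real closed, so it has no proper ordered algebraic extension.*

## 3. The maps generated by matrices having the GUS property

In this section, we first construct uniquely solvable equations for a few operations. We then show that these operations produce all continuous semialgebraic functions on a compact semialgebraic set. The following definition keeps track of all perturbations of an equation.

**Definition 3.1.** A *scheme* with input $t\in\mathbb R^d$ consists of an equation

$$\Phi(z,v)=Bt+b$$

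in unknowns $(z,v)\in\mathbb V^k\times\mathbb R^l$, together with an output that is a linear function of $(z,|z|,v,t)$. Here $B$ is linear, and $\Phi$ is an injective map of $\mathbb V^k\times\mathbb R^l$ into itself that is a linear function of $(z,|z|,v)$.

By Lemma 2.1, the equation has exactly one solution for all $t$ and $b$. We denote the resulting output by $f_b(t)$, and call the maps $f_b$ the *responses* of the scheme. The scheme *realizes* $f_0$, and such a map is *realizable*.

Every realizable map is continuous, homogeneous and semialgebraic. Linear maps are realized by schemes without unknowns. The equation $z=t+b$ in $\mathbb V$, with output $(z^+,z^-)$, will be called the *basic scheme*.

**Lemma 3.1.** (a) *Two schemes with responses $f_b$ and $g_{b'}$ can be combined, when dimensions match, into schemes with responses $(f_b,g_{b'})$ and $g_{b'}(f_b(\cdot))$.*

(b) *Suppose that a scheme has input $(t,v)$ and responses $(F_b,H_b)$, where every $F_b(t,\cdot):\mathbb R^l\to\mathbb R^l$ is injective. Then there is a scheme with input $(t,r)$ whose responses are*

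$$(t,r)\mapsto(v,H_b(t,v)),\qquad\text{where }F_b(t,v)=r+b'.$$

**Proof.** (a) Write the two equations together. For the composition, substitute the first output for the second input. The combined left-hand side is block triangular, hence injective.

(b) Regard $v$ as an unknown and append the $l$ equations $F=r+b'$. For a given right-hand side, injectivity of $F_b(t,\cdot)$ determines $v$. The original equation then determines the other unknowns. □

We begin with multiplication and a restricted division.

**Lemma 3.2.** *There are realizable functions $\varrho$ and $\pi$ such that*

$$\varrho(c,u)=\sqrt{c^2-u^2}\quad\text{if }3|u|\le c,\qquad\qquad \pi(a,u,c)=\frac{au}{c}\quad\text{if }|a|,|u|\le c,$$

*where the quotient is zero for $c=0$. The scheme for $\pi$ can be chosen so that all its responses have a common Lipschitz constant.*

**Proof.** Define $T:\mathbb V\to E$ by $Tz:=(0,z_3,-z_2)$, and consider

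$$z+\tfrac12T|z|=(2u,c,0)+b. \tag{6}$$

By (4), the map $\frac12T|\cdot|$ is $\frac12$-Lipschitz. Thus the left-hand side is bijective, with a $2$-Lipschitz inverse.

Let $b=0$, $c>0$, $3|u|\le c$ and $r:=\sqrt{c^2-u^2}$. Then $2|u|\le r$. For $z=(2u,\,r^2/c,\,ru/c)$ we have $\|\bar z\|=r$, and (5) gives

$$|z|=(r,\ 2ur/c,\ 2u^2/c).$$

Hence this $z$ solves (6), and the first coordinate of $|z|$ realizes $\varrho$.

Now feed $(a,z_2,z_3)$ into the basic scheme. If $3|a|\le c$, then $|a|\le r$. By (5), the third coordinate of $|(a,z_2,z_3)|$ is $au/c$. Replacing $c$ by $3c$ and multiplying the output by $3$ gives $\pi$. The Lipschitz bounds do not depend on the perturbations. For $c=0$, all inputs vanish and so do the outputs. □

**Lemma 3.3.** *For every $n$, there are $\varepsilon>0$ and a realizable function $h(a_0,\dots,a_n,c)$ with the following property. If $\sum_j|a_j|\le\varepsilon c$, then $|h|\le c$ and, when $c>0$,*

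$$h=\sum_{j=0}^na_j(h/c)^j.$$

**Proof.** Define $P_n:=a_n$ and $P_j:=a_j+\pi(P_{j+1},v,c)$ for $j<n$. If $c>0$, $\sum_j|a_j|\le c$ and $|v|\le c$, then $|P_j|\le c$ for all $j$, and

$$P_0(a,v,c)=\sum_ja_j(v/c)^j.$$

All responses of this scheme have a common Lipschitz constant $L\ge1$. Put $\varepsilon:=1/(2L)$. Every response of

$$F:=v-\varepsilon P_0(a/\varepsilon,v,c)$$

is then injective in $v$. By Lemma 3.1(b), the zero $h$ of $F$ is realizable.

If $c>0$ and $\sum_j|a_j|\le\varepsilon c$, the map $v\mapsto\sum_ja_j(v/c)^j$ sends $[-c,c]$ into itself. It has a fixed point there, which must be $h$. If $c=0$, then $a=0$ and $h=0$. □

The functions obtained so far are Lipschitz. The next scheme introduces a singularity.

**Lemma 3.4.** *There is a scheme with input $(c,s)$ and output $(a,u)$ such that $u$ is nondecreasing in $s$ in every response. For $b=0$, $c=1$ and $0\le s\le1/9$, its output satisfies*

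$$a\ge1,\qquad u\ge0,\qquad a+u\le2,\qquad \sqrt s=\frac{u\sqrt{a+u}}{a}. \tag{7}$$

**Proof.** Let $M_0$ be the identity on $E^\perp$, and define it on $E$ by

$$M_0\begin{bmatrix}a&u\\u&w\end{bmatrix}:=\begin{bmatrix}a&-w\\-w&2u+w\end{bmatrix}.$$

On $E$ we have $\langle x,M_0x\rangle=\frac12(a^2+w^2)$, so $M_0$ is monotone. If $x\circ M_0x=0$, then $\langle x,M_0x\rangle=0$, and hence $x=ue_3$. In that case $x\circ M_0x=u^2e_3$, so $x=0$. By Lemma 2.2, the equation

$$M_0z^+-z^-=\begin{bmatrix}c&s\\s&0\end{bmatrix}+b \tag{8}$$

defines a scheme. Take as outputs the entries $a,u$ of the $E$-component of $x=z^+$. If only $s$ changes, then (3) gives

$$\Delta s\,\Delta u=\langle\Delta x,M_0\Delta x\rangle-\langle\Delta x,\Delta y\rangle\ge0.$$

For $0\le\theta\le1/3$, put $a:=(1-2\theta^3-\theta^4)^{-1}$ and

$$x:=a\begin{bmatrix}1&\theta\\ \theta&\theta^2\end{bmatrix},\qquad y:=a(2\theta+\theta^2)\begin{bmatrix}\theta^2&-\theta\\-\theta&1\end{bmatrix}.$$

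These are orthogonal elements of $K$. Substitution shows that $z=x-y$ solves (8) with $b=0$, $c=1$ and $s=a\theta^2(1+\theta)$. These values of $s$ cover $[0,1/9]$. Since $u=a\theta$ and $1\le a\le81/74$, we obtain (7). □

Iterating Lemma 3.4 gives only roots whose orders are powers of two. The following argument supplies the other orders.

**Lemma 3.5.** *For every integer $N\ge1$, there is a realizable function $g(c,s)$ such that $g(1,s)\asymp s^{1/N}$ for small $s\ge0$.*

**Proof.** Consider schemes with input $(c,s)$ and scalar responses $g_b$. Such a scheme has *order* $\alpha>0$ if $g_0(1,s)\asymp s^\alpha$ for small $s\ge0$. Call $\alpha$ *attainable* if there is a scheme of order $\alpha$ all of whose responses are strictly increasing in $s$, for every $c$. By Lemma 3.1, the attainable numbers form a multiplicative group.

By Lemma 3.4, the output $u+s$ shows that $1/2$ is attainable. Hence all powers of two are attainable. It follows that nondecreasing responses already suffice for attainability: to such a scheme of order $\alpha$, add a strictly increasing one of order $2^j>\alpha$.

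We claim that if $\alpha\ge1$ is attainable, then so is $2\alpha+1$. Let $g_b$ be strictly increasing responses of a scheme of order $\alpha$. Feed $(v,c,s)\in E$ into one basic scheme, with output $(x,y)$, and form

$$F:=g_b(c,x_1-c)-y_1,\qquad H:=-y_3.$$

Fix all perturbations. If only $v$ increases, then (4) gives $\Delta x_1\ge0\ge\Delta y_1$, while $\Delta x_1-\Delta y_1=\Delta v>0$. Thus $F$ is strictly increasing in $v$. Apply Lemma 3.1(b) with $r=0$. We obtain a scheme with input $(c,s)$ and output $H$.

In any response of this scheme, $F$ is constant. Therefore $\Delta x_1\Delta y_1\ge0$ when $s$ changes and $c$ is fixed. Since $\Delta z=\Delta v\,e_1+\Delta s\,e_3$ and $\Delta v=\Delta x_1-\Delta y_1$, the second inequality in (4) gives

$$\Delta s\,\Delta H\ge\|\Delta y\|^2+(\Delta x_1-\Delta y_1)\Delta y_1\ge0.$$

So every response is nondecreasing in $s$.

To find the order, set all perturbations to zero, and let $c=1$ and $\rho:=\sqrt{1+s^2}$. There is $\xi\in[0,\rho-1]$ with

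$$\xi+g_0(1,\xi)=\rho-1.$$

Since $\alpha\ge1$, we have $\xi\asymp s^2$ for small $s$. Put $v:=1+\xi-g_0(1,\xi)$, so that $|v|\le\rho$. Formula (5) gives $x_1=1+\xi$ and $y_1=g_0(1,\xi)$. Hence $F=0$, and for small $s\ge0$,

$$H=g_0(1,\xi)\,s/\rho\asymp s^{2\alpha+1}.$$

This proves the claim.

Every positive integer is reached from $1$ by the steps $\alpha\mapsto2\alpha$ and $\alpha\mapsto2\alpha+1$. Thus $N$, and therefore $1/N$, is attainable. □

We now show that no further operations are needed.

**Theorem 3.1.** *Let $X\subset\mathbb R^d$ be compact and semialgebraic. Let $R$ be a linear subspace of $\mathcal S(X)$ that contains $1$ and the coordinate functions, and has the following properties.*

(R1) *If $a,u,c\in R$ and $|a|,|u|\le\kappa c$ for some $\kappa>0$, then $au/c\in R$, with value zero where $c=0$.*

(R2) *If $0\le g\in R$, then $\sqrt g\in R$.*

(R3) *If $0\le g\in R$ and $N\ge1$ is an integer, then $h^N\asymp g$ for some $0\le h\in R$.*

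(R4) *For every $n$ there is $\varepsilon>0$ such that, if $a_0,\dots,a_n,c\in R$ and $\sum_j|a_j|\le\varepsilon c$, then some $h\in R$ satisfies $|h|\le c$, and $h=\sum_ja_j(h/c)^j$ wherever $c>0$.*

*Then $R=\mathcal S(X)$.*

**Proof.** By (R1) with $c=1$, the space $R$ is a ring. By (R2), it is closed under absolute values, maxima and minima. By Theorem 2.1(a), every closed semialgebraic subset of $X$ is the zero set of a nonnegative member of $R$, of the form $\min_i\sum_j\max\{-p_{ij},0\}$. Fix $f\in\mathcal S(X)$.

**Step 1.** *Finitely many of the sets*

$$S(a,c):=\{t\in X\mid c(t)>0,\ c(t)f(t)=a(t)\},\qquad a,c\in R,$$

*cover $X$.*

Otherwise their complements have the finite intersection property, and so belong to an ultrafilter $\mathcal U$ on $X$. Identify two real functions on $X$ when they agree on a member of $\mathcal U$. The classes $[g]$ form an ordered field. Let $\mathbb F$ be its subfield of quotients $[a]/[c]$ with $a,c\in R$ and $[c]>0$.

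We verify the hypotheses of Theorem 2.2. Condition (a) follows by applying (R3) to $|a|$ and $|c|$. For (b), put $\eta:=-p(\xi)/p'(\xi)\in\mathfrak m$. Taylor's formula gives

$$p\big(\xi+\eta(1+Y)\big)=\eta\,p'(\xi)\Big(Y-\sum_{j=0}^n\alpha_jY^j\Big),\qquad\alpha_j\in\mathfrak m.$$

Write $\alpha_j=[a_j]/[c]$ with a common denominator $[c]>0$. Since the $\alpha_j$ are infinitesimal, replacing $c$ by $\max\{c,\varepsilon^{-1}\sum_j|a_j|\}$ does not change its class. Now (R4) gives $Y=[h]/[c]\in\mathcal O$ with $Y=\sum_j\alpha_jY^j$. This proves (b), so $\mathbb F$ is real closed.

Let $p_1,\dots,p_r$ be the polynomials in a description of the graph of $f$. For each $t\in X$, some $p_i(t,\cdot)$ is a nonzero polynomial that vanishes at $f(t)$. Otherwise the graph would contain a vertical interval. One index $i$ works on a member of $\mathcal U$, so $[f]$ is algebraic over $\mathbb F$. Hence $[f]\in\mathbb F$. This means that some $S(a,c)$ belongs to $\mathcal U$, a contradiction.

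**Step 2.** *Let $Z\subset X$ be closed and semialgebraic, and let $R_Z$ consist of the restrictions to $Z$ of members of $R$. Suppose that $\varphi\in\mathcal S(Z)$, $0\le c\in R_Z$, $c\varphi\in R_Z$, and $\varphi$ vanishes wherever $c$ does. Then $\varphi\in R_Z$.*

The ring $R_Z$ inherits (R1) and (R2). For (R1), extend the three functions to members of $R$ and replace the denominator by $\max\{c,|a|/\kappa,|u|/\kappa\}$. For (R2), take the absolute value of an extension.

Treating positive and negative parts separately, we may assume that $\varphi\ge0$. By Theorem 2.1(b), $\varphi^N\le\kappa c$. Since $\varphi$ is bounded, we may take $N$ to be a power of two. Boundedness also lets us apply (R1) to

$$c\varphi^{j+1}=(c\varphi^j)(c\varphi)/c,$$

so $c\varphi^N\in R_Z$ by induction. The function $g:=\sqrt{c\varphi^N}$ lies in $R_Z$ and satisfies $g\le\sqrt\kappa\,c$. Hence $\varphi^N=g^2/c\in R_Z$. Repeated square roots give $\varphi\in R_Z$.

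**Step 3.** *We have $f|_Z\in R_Z$ for every closed semialgebraic $Z\subset X$.*

We use induction on $\dim Z$, starting with the empty set. By Step 1, there is a finite partition of $Z$ into semialgebraic sets $S_i\subset S(a_i,c_i)$. Let $U_i$ be the interior of $S_i$ relative to $Z$, and put $Z':=Z\setminus\bigcup_iU_i$. A point of $Z'\cap S_i$ lies in $\overline{Z\setminus S_i}\setminus(Z\setminus S_i)$. Thus $\dim Z'<\dim Z$ by Theorem 2.1(c). Since $Z'$ is closed, some $g\in R$ agrees with $f$ on $Z'$.

Let $\varphi_i$ equal $f-g$ on $U_i$ and zero on $Z\setminus U_i$. The relative boundary of $U_i$ lies in $Z'$, so $\varphi_i\in\mathcal S(Z)$. Choose $0\le\delta_i\in R$ with zero set $Z\setminus U_i$. On $Z$, the function $\delta_ic_i$ is nonnegative, vanishes exactly outside $U_i$, and satisfies

$$(\delta_ic_i)\varphi_i=\delta_i(a_i-c_ig).$$

By Step 2, $\varphi_i\in R_Z$. Hence $f|_Z=g|_Z+\sum_i\varphi_i\in R_Z$.

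Taking $Z=X$ completes the proof. □

We can now prove the main result.

**Theorem 3.2.** *Let $K$ be a nonpolyhedral symmetric cone, for instance $\mathcal K^n$ with $n\ge3$. For a map $f:\mathbb R^d\to\mathbb R^m$, the following are equivalent.*

(a) *The map $f$ is continuous, positively homogeneous and semialgebraic.*

(b) *There are an integer $k$, a linear transformation $M$ having the GUS property over $K^k$, and linear maps $B,C$ such that $f(t)=Cx_M(Bt)$ for all $t\in\mathbb R^d$.*

*Moreover, every continuous semialgebraic map on a compact semialgebraic set has the form $t\mapsto Cx_M(q_0+Bt)$ on that set, with such an $M$ and a fixed vector $q_0$.*

**Proof.** "(b) ⇒ (a)" The map $x_M$ is homogeneous and has a semialgebraic graph. It is continuous by Lemma 2.1.

"(a) ⇒ (b)" Let $X$ be the unit sphere of $\mathbb R^d$, and let $R$ consist of the restrictions to $X$ of scalar realizable functions. By (5), the first coordinate of $|(0,a,u)|$ is $\sqrt{a^2+u^2}$. Iterating, we see that $\|t\|$ is realizable, so $1\in R$. By Lemma 3.1(a), a realizable function of members of $R$ is again in $R$.

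We check the hypotheses of Theorem 3.1. Property (R1) follows from $au/c=\kappa\,\pi(a,u,\kappa c)$, and (R4) follows from Lemma 3.3. For (R3), apply Lemma 3.5 to a small positive multiple of $g$.

For (R2), we may scale so that $0\le g\le1/9$. Lemma 3.4 gives $a,u\in R$ satisfying (7) with $s=g$. Since $1\le a+u\le2$, Lemma 3.2 gives

$$\sqrt{a+u}=\tfrac12\,\varrho(a+u+1,\ a+u-1)\in R.$$

Then $\sqrt g\in R$ by (7) and (R1).

Thus $R=\mathcal S(X)$. By homogeneity and Lemma 3.1(a), the map $f$ is realizable.

It remains to turn a scheme for $f$ into a complementarity problem. Append scalar unknowns, each with the equation that sets it equal to zero, until $l$ is a multiple of $\dim\mathbb V$. The scalar unknowns can then be regarded as blocks in $\mathbb V$ whose absolute values do not occur. For each output coordinate $w_i$, append two more blocks with the equations

$$z'_{(i)}=w_ie,\qquad z''_{(i)}=-w_ie. \tag{9}$$

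The whole system now reads $Gz^+-Hz^-=B_0t$ on some $\mathbb V^k$, with linear $G,H,B_0$ and a bijective left-hand side. That side equals $Gz$ on $K^k$ and $Hz$ on $-K^k$. Both cones have interior points, so $G$ and $H$ are invertible.

Hence $M:=H^{-1}G$ has the GUS property. With $B:=-H^{-1}B_0$ we have $x_M(Bt)=z^+$. Finally,

$$(z'_{(i)})^+-(z''_{(i)})^+=f_i(t)\,e,$$

so $f(t)$ is a linear function of $x_M(Bt)$.

For the last assertion, let $X$ be the given compact set. Take $R$ to consist of the functions $t\mapsto g(1,t)$ on $X$, with $g$ realizable, and repeat the argument. □

**Example 3.1.** Let $\mathcal C$ be any closed convex semialgebraic cone. The projection onto $\mathcal C$ satisfies Theorem 3.2(a). So does the solution map of every GUS linear complementarity problem over $\mathcal C$ and its dual cone, by Moreau's decomposition and Lemma 2.1. All these maps are therefore generated by GUS matrices over products of $\mathcal K^3$. This holds although $\mathcal C$ itself may have no second-order cone representation [8], and even no semidefinite one [20]. The theorem also applies to the ordered eigenvalues of a symmetric matrix and to the singular values of a rectangular matrix.

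**Remark 3.1.** The hypothesis on $K$ is necessary. Polyhedral cones, including $\mathcal K^1$ and $\mathcal K^2$, give only piecewise linear maps. Our proof gives no bound on $k$, because Step 1 of Theorem 3.1 is a compactness argument.

## 4. The P-property on Cartesian products

We now turn from the solution maps to the matrices themselves. Consider a finite system in $\lambda\in\mathbb R^N$ consisting of equations of the two types

$$\ell(\lambda)=0,\qquad\qquad \ell_1(\lambda)\ell_2(\lambda)=\ell_3(\lambda)^2, \tag{10}$$

where $\ell,\ell_1,\ell_2,\ell_3$ are linear forms.

**Lemma 4.1.** *For every system (10), there is a monotone transformation $M$ on some $\mathbb V^k$ for which the following are equivalent.*

(a) *$M$ has the GUS property.*

(b) *$M$ has the P-property.*

(c) *The system has no nonzero real solution.*

*Moreover, $M$ depends affinely on the coefficients of the linear equations.*

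**Proof.** We may assume that there is at least one linear equation, possibly $0=0$. Define linear maps $U,W:\mathbb R^N\to\mathbb V^k$ block by block.

Each linear equation contributes $N$ blocks. In the $i$th of them, $U\lambda$ equals $\lambda_ie_1$ and $W\lambda$ equals $\ell(\lambda)e_3$. Each quadratic equation contributes two blocks. There $U\lambda$ equals $(u,u)$ and $W\lambda$ equals $(\tilde u,-\tilde u)$, where

$$u=\begin{bmatrix}\ell_1&\ell_3\\ \ell_3&\ell_2\end{bmatrix},\qquad \tilde u=\begin{bmatrix}\ell_2&-\ell_3\\-\ell_3&\ell_1\end{bmatrix}.$$

Then $U$ is injective and $W^TU=0$. With $U^\dagger:=(U^TU)^{-1}U^T$, put

$$M:=I-UU^\dagger+WU^\dagger-(WU^\dagger)^T.$$

This is affine in $W$ and satisfies $MU=W$. Its symmetric part is the orthogonal projection onto $(\operatorname{range}U)^\perp$, so $M$ is monotone.

We know that (a) implies (b). To see that (b) implies (c), let $\lambda\ne0$ solve the system and put $x:=U\lambda$. In the blocks of the first kind, $Mx$ vanishes. In those of the second kind, $u$ and $\tilde u$ are, up to a common sign, orthogonal elements of $K$. Hence $x$ and $Mx$ operator commute and have zero product, so (b) fails.

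Finally, assume (c), and let $x\circ Mx=0$. Then $\langle x,Mx\rangle=0$, so $x=U\lambda$ for some $\lambda$. The blocks of $x\circ Mx$ are $\lambda_i\ell(\lambda)e_3$ and $\pm(\ell_1\ell_2-\ell_3^2)e_1$. If $\lambda$ were nonzero, it would therefore solve the system. Thus $x=0$, and Lemma 2.2 gives (a). □

**Theorem 4.1.** *Let $K$ be a nonpolyhedral symmetric cone. A set $\Omega\subset\mathbb R^d$ is open and semialgebraic if and only if there are an integer $k$ and a pencil $M(t)=M_0+\sum_it_iM_i$ such that*

$$\Omega=\{t\mid M(t)\text{ has the P-property over }K^k\}.$$

*The pencil can be chosen so that $M(t)$ is monotone for all $t$ and has the GUS property exactly for $t\in\Omega$.*

**Proof.** "⇐" The pairs $(t,x)$ with $\|x\|=1$ that violate the P-property form a closed semialgebraic set. Its projection to $\mathbb R^d$ is semialgebraic, and it is closed because the sphere is compact.

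"⇒" For $\Omega=\mathbb R^d$, take $M(t)=I$. Otherwise, by Theorem 2.1(a), the complement of $\Omega$ is a finite union of sets $\{p_1\ge0,\dots,p_r\ge0\}$. Consider one of them, and write $p_j=\sum_{|\alpha|\le D}p_{j\alpha}t^\alpha$. Introduce unknowns $\lambda_\alpha$ and $\sigma_j$, with the equations

$$\lambda_{\alpha+1_i}=t_i\lambda_\alpha\quad(|\alpha|<D),\qquad\qquad \lambda_0\sum_\alpha p_{j\alpha}\lambda_\alpha=\sigma_j^2,$$

where $1_i$ is the $i$th unit multi-index. These say that $\lambda_\alpha=t^\alpha\lambda_0$ and $\lambda_0^2p_j(t)=\sigma_j^2$. Thus a nonzero solution exists if and only if $p_j(t)\ge0$ for all $j$.

Combine the systems for all sets in the union, using disjoint unknowns. The combined system has a nonzero solution exactly when $t\notin\Omega$. Lemma 4.1 gives the pencil. □

**Example 4.1.** The set $\Omega=\mathbb R^2\setminus\mathbb R^2_+$ is not of the form $\{p_1>0,\dots,p_r>0\}$. Indeed, some $p_j$ would vanish at infinitely many points of the positive $t_1$-axis. It would then vanish on the whole axis, which meets $\Omega$.

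Apply Theorem 4.1 to this set, adding identity blocks if necessary. It follows that, for all sufficiently large $k$, neither the P-property nor the GUS property over $K^k$ is equivalent to the positivity of finitely many polynomials in the entries of $M$.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains co-NP [19].

**Theorem 4.2.** *Fix $n\ge3$. Given $k$ and a rational matrix $M$, deciding whether $M$ has the P-property over $(\mathcal K^n)^k$ is $\forall\mathbb R$-complete. The same holds for the GUS property. Both problems remain complete for monotone matrices.*

**Proof.** The P-property is expressed by a universal sentence of polynomial size. So is the GUS property, since uniqueness for all $q$ implies existence by Lemma 2.1.

Deciding whether a system of rational quadratic equations has a solution $\xi$ in the unit ball is $\exists\mathbb R$-complete [18]. After adding one variable and the equation of the unit sphere, we may assume that all solutions lie in the ball. Introduce unknowns $\lambda_0$, $s_{ij}$ and $r_{ij}$ for $i\le j$, and impose

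$$\lambda_0s_{ij}=(\xi_i+\xi_j)^2,\qquad(4\lambda_0-s_{ij})(4\lambda_0+s_{ij})=r_{ij}^2.$$

Each given quadratic polynomial is a linear combination of $1$, the $\xi_i$ and the $(\xi_i+\xi_j)^2$. Replace these by $\lambda_0$, $\xi_i$ and $s_{ij}$ to obtain a linear equation.

If $\lambda_0=0$, all unknowns vanish. A solution with $\lambda_0=1$ exists exactly when the given system is solvable. The matrix of Lemma 4.1 is rational and computable in polynomial time, and it fails both properties exactly in that case. □

## 5. Application

In this section, we consider the absolute value equation

$$Az-|z|=b \tag{11}$$

on $\mathbb V^k$, which is the SOCAVE when $K=\mathcal K^n$. We call it *uniquely solvable* if it has exactly one solution $z_A(b)$ for every $b$.

We use the reformulation of [15, Theorem 4.1] with a scaling parameter. Choose $\gamma>0$ such that $\gamma M-I$ is invertible, and put

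$$A:=(\gamma M-I)^{-1}(\gamma M+I),\qquad b:=\gamma(\gamma M-I)^{-1}q. \tag{12}$$

Orthogonal pairs $(x,y)$ in the cone correspond bijectively to the vectors $z=\frac12(\gamma y-x)$, and then $|z|=\frac12(\gamma y+x)$. Under this correspondence, (11) becomes $y=Mx+q$. Hence (11) is uniquely solvable if and only if $M$ has the GUS property.

Moreover, $M$ is monotone if and only if the smallest singular value of $A$ satisfies $\sigma_{\min}(A)\ge1$. This follows from

$$\|(\gamma M+I)v\|^2-\|(\gamma M-I)v\|^2=4\gamma\langle v,Mv\rangle.$$

**Theorem 5.1.** *Let $K$ be a nonpolyhedral symmetric cone and let $\varepsilon>0$. A map $f:\mathbb R^d\to\mathbb R^m$ is continuous, positively homogeneous and semialgebraic if and only if $f(t)=Cz_A(Bt)$ for linear maps $B,C$ and a uniquely solvable equation (11) on some $\mathbb V^k$. One may require $\|A-I\|<\varepsilon$.*

**Proof.** A map of this form has the three properties, by Lemma 2.1 and the Tarski–Seidenberg theorem.

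Conversely, take the invertible matrix $M$ from the proof of Theorem 3.2 and apply (12). We have $A=I+2(\gamma M-I)^{-1}\to I$ as $\gamma\to\infty$. In the solution of (11), the two blocks corresponding to (9) differ by $\frac12(1+\gamma)f_i(t)e$. Thus $f(t)$ is a linear function of that solution. □

The value $\sigma_{\min}(A)$ can therefore be taken arbitrarily close to $1$. The next result shows that it cannot in general be taken at least $1$.

**Theorem 5.2.** *Suppose that (11) is uniquely solvable.*

(a) *If $\sigma_{\min}(A)\ge1$, then $z_A$ is Hölder continuous with exponent $1/3$ on bounded sets.*

(b) *If $z_A$ is Lipschitz, in particular if $\sigma_{\min}(A)>1$, then for all $b_0,b_1$ the map $s\mapsto z_A(b_0+sb_1)$ is given by a convergent power series for small $s\ge0$.*

**Proof.** (a) Below, $\kappa$ denotes constants that may change from line to line. Define the bilinear map

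$$\beta(u,v):=(u\circ v,\ L_uL_v-L_vL_u).$$

Let $p,p'$ be idempotents. The eigenvalues of $L_p$ lie in $[0,1]$, so

$$\|p\circ p'\|^2\le\langle L_pp',p'\rangle=\langle p,p'\rangle.$$

In the Peirce decomposition of $p'$ relative to $p$, the components for the eigenvalues $0$ and $1$ operator commute with $p$. The remaining component has norm at most $2\|p\circ p'\|$. Hence $\|\beta(p,p')\|\le\kappa\langle p,p'\rangle^{1/2}$. Spectral decomposition and the Cauchy–Schwarz inequality now give

$$\|\beta(x,y)\|\le\kappa\langle x,y\rangle^{1/2} \tag{13}$$

for $x,y$ in a bounded part of the cone.

Next, suppose that $\beta(u,v)=0$ and $A(u-v)=u+v$. Then $u$ and $v$ have disjoint supports in a common Jordan frame. The vectors $z=u^+-v^+$ and $z'=u^--v^-$ satisfy $\Delta z=u-v$ and $\Delta|z|=u+v$. They therefore solve (11) with the same $b$. By uniqueness, $u=v=0$. Compactness and homogeneity yield, for all $u$ and $v$,

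$$\|u\|^2+\|v\|^2\le\kappa\big(\|\beta(u,v)\|+\|A(u-v)-(u+v)\|^2\big). \tag{14}$$

Now take two solutions with right-hand sides in a bounded set. They are bounded, since $z_A$ is continuous. From $\sigma_{\min}(A)\ge1$ we get $\|\Delta z\|\le\|\Delta|z|\|+\|\Delta b\|$. By (3) and (4),

$$4\big(\langle x,y'\rangle+\langle x',y\rangle\big)=\|\Delta z\|^2-\|\Delta|z|\|^2\le2\|\Delta z\|\,\|\Delta b\|.$$

Since $\beta(\Delta x,\Delta y)=-\beta(x,y')-\beta(x',y)$, inequalities (13) and (14) give

$$\|\Delta z\|^2\le\kappa\big(\|\Delta z\|^{1/2}\|\Delta b\|^{1/2}+\|\Delta b\|^2\big).$$

As $\Delta b$ is bounded, it follows that $\|\Delta z\|\le\kappa\|\Delta b\|^{1/3}$.

(b) If $\sigma_{\min}(A)>1$, then $z_A$ is Lipschitz by (4).

The continuous semialgebraic curve $z(s):=z_A(b_0+sb_1)$ has a convergent Puiseux expansion for small $s\ge0$. Suppose that a noninteger exponent occurs, and let $\alpha$ be the least one. The preceding terms form a polynomial curve $p(s)$ with $\|z(s)-p(s)\|\asymp s^\alpha$. Since $z\mapsto Az-|z|$ is bi-Lipschitz,

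$$\big\|Ap(s)-|p(s)|-b_0-sb_1\big\|\asymp s^\alpha. \tag{15}$$

By Rellich's theorem, an analytic one-parameter family of symmetric operators has analytic eigenvalues and eigenprojections [13, Theorem II.6.1]. Each eigenvalue of $L_{p(s)}$ has constant sign for small $s>0$. Hence the operator absolute value $|L_{p(s)}|$ is a convergent power series for small $s\ge0$. The identities $L_p^je=p^j$ and polynomial interpolation give $|p|=|L_p|e$.

Thus the vector in (15) is a convergent power series. Its order of vanishing cannot be the noninteger $\alpha$, a contradiction. □

**Remark 5.1.** By Theorem 3.2, the function $(c,s)\mapsto|c|^{3/4}|s|^{1/4}$ is generated by a GUS matrix over copies of $\mathcal K^3$. By (12) and Theorem 5.2(a), no monotone matrix generates it, whatever the number of cones. Likewise, $|s|^{3/2}$ on $[-1,1]$ has the form $Cx_M(q_0+Bs)$. Although this function is continuously differentiable, Theorem 5.2(b) shows that $x_M$ cannot be Lipschitz in any such representation.

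## References

[1] M. Baes, M. Diehl, I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, IEEE Trans. Autom. Control 53 (2008) 1963–1967.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[4] G.E. Coxson, The P-matrix problem is co-NP-complete, Math. Program. 64 (1994) 173–178.

[5] B.C. Eaves, C.E. Lemke, Equivalence of LCP and PLS, Math. Oper. Res. 6 (1981) 475–484.

[6] A.J. Engler, A. Prestel, Valued Fields, Springer, Berlin, 2005.

[7] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, New York, 1994.

[8] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program. 175 (2019) 109–118.

[9] L. González-Vega, H. Lombardi, L. Mahé, Virtual roots of real polynomials, J. Pure Appl. Algebra 124 (1998) 147–166; corrected version, arXiv:1712.01952.

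[10] M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004) 203–232.

[11] A. Griewank, J.-U. Bernt, M. Radons, T. Streubel, Solving piecewise linear systems in abs-normal form, Linear Algebra Appl. 471 (2015) 500–530.

[12] A.B. Hempel, P.J. Goulart, J. Lygeros, Inverse parametric optimization with an application to hybrid system control, IEEE Trans. Autom. Control 60 (2015) 1064–1069.

[13] T. Kato, Perturbation Theory for Linear Operators, second ed., Springer, Berlin, 1976.

[14] Y.J. Levy, Projections and functions of Nash equilibria, Int. J. Game Theory 45 (2016) 435–459.

[15] X.-H. Miao, J.-S. Chen, On matrix characterizations for P-property of the linear transformation in second-order cone linear complementarity problems, Linear Algebra Appl. 613 (2021) 271–294.

[16] S. Ovchinnikov, Max-min representation of piecewise linear functions, Beitr. Algebra Geom. 43 (2002) 297–302.

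[17] A. Prestel, N. Schwartz, Model theory of real closed rings, in: Valuation Theory and Its Applications, vol. I, Fields Inst. Commun. 32, Amer. Math. Soc., Providence, 2002, pp. 261–290.

[18] M. Schaefer, Realizability of graphs and linkages, in: J. Pach (Ed.), Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, pp. 461–482.

[19] M. Schaefer, J. Cardinal, T. Miltzow, The existential theory of the reals as a complexity class: a compendium, arXiv:2407.18006.

[20] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[21] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121.

[22] W.H. Yang, X.M. Yuan, The GUS-property of second-order cone linear complementarity problems, Math. Program. 141 (2013) 295–317.
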